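# On the identification of path analysis models with an unknown graph and hidden variables of two types

Claude

*Autonomous unpublished manuscript*

## Summary

We consider path analysis models for $n$ observed variables with hidden variables of two types: $p$ are parents of every observed variable and are marginalised over, and $q$ are children of every observed variable and are conditioned on. Each directed acyclic graph has a threshold $r^*$, computable from the rank of a matrix, such that the following holds for almost all parameter values. If $p+q>r^*$, the parameters are not identified even when the graph, $p$ and $q$ are known. If $p+q<r^*$, the covariance matrix determines $p$, $q$, the Markov equivalence class of the graph and the path coefficients of each graph in that class. They are those of the compatible model with fewest parameters, ties being resolved in favour of fewer arrows. No sparsity is assumed, and the conclusion can fail at $p+q=r^*$. When every node has at most $d$ observed parents, we give a formula in the numbers of children that determines $r^*$ to within $2d$.

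*Some key words:* Confounding; Directed acyclic graph; Identification; Latent variable; Markov equivalence; Selection bias.

## 1. Introduction

A hidden variable can distort a path analysis by being marginalised over or by being conditioned on. Stanghellini & Wermuth (2005) treated the two cases in parallel. Each changes the covariance matrix by a term of rank one, and the two terms have opposite signs. Their criteria, which rest on odd cycles in a complementary graph, presuppose that there is exactly one hidden variable, that its type is known and that the graph is known. We ask what it costs to give up these three pieces of knowledge.

For a known graph, Leung et al. (2016) gave a sufficient and a necessary condition for finite identification when one hidden variable is a parent of all others. Sufficient conditions with several hidden parents are due to Grzebyk et al. (2004), Barber et al. (2022) and Hochsprung et al. (2026), and selection was studied by Kuroki & Cai (2006). The graph without arrows, which gives factor analysis, was settled by Shapiro (1985) and Bekker & ten Berge (1997). For an unknown graph, Chandrasekaran et al. (2012) and Frot et al. (2019) remove hidden confounders under sparsity and incoherence conditions. Confounding and selection are considered together by Dai et al. (2025), through rank constraints, and by Carey et al. (2025), nonparametrically.

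Our main result, Theorem 1, concerns hidden variables that are adjacent to all observed variables, and it holds for almost all parameter values. It shows that, for every graph, the total cost is at most one hidden variable. If the parameters would be finitely identified with $r+1$ hidden variables and a known graph, then with $r$ hidden variables the most parsimonious explanation of the covariance matrix is unique up to Markov equivalence, and is the true one. In particular, confounding can be told from selection.

It remains to find how many hidden variables a graph can bear. Theorem 2 determines this number to within $2d$ for all graphs with at most $d$ parents per node, however many children a node may have. Counting parameters does not give the answer, and can be wrong by nearly $n$. Theorem 3 gives sufficient conditions in terms of odd cycles, with no bound on the degrees. Selection on intervals is treated in § 6 and model choice in § 7.

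Several ideas come from other fields. Recovering a decomposition from a tangent space underlies the work of Connelly (2005) and Gortler et al. (2010) on global rigidity, and the separation condition of § 3 is an analogue of their condition on stress kernels. That finiteness with one more summand can imply uniqueness was shown for secant varieties by Casarotti & Mella (2023). These works compare decompositions within one given model. The additional step here is Lemma 2, which cancels the hidden variables from two different models.

## 2. Known results

### 2·1. *Parent graphs*

Let $G$ be a parent graph, that is, a directed acyclic graph, on nodes $1,\dots,n$. Its set of arrows is $E$, and the parents and children of $i$ are $\mathrm{par}(i)$ and $\mathrm{chl}(i)$. The complementary graph $\bar G$ joins the pairs that are not adjacent in $G$. Following Stanghellini & Wermuth (2005), we call a graph G-identifiable if each component of its complementary graph has an odd cycle.

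Let $A$ have unit diagonal, free entries at the positions $(i,j)$ with $j\in\mathrm{par}(i)$, and zeros elsewhere. Let $\Delta$ be diagonal and positive definite. The matrices
$$\Sigma_0=A^{-1}\Delta A^{-\mathrm T}$$
form a set $M_G$. Regressing each variable on its parents recovers $(A,\Delta)$, so $M_G$ is a smooth manifold of dimension $N=n+|E|$. Two graphs are Markov equivalent exactly when $M_G=M_{G'}$; see Frydenberg (1990) for the graphical characterisation.

If $G$ and $G'$ have equally many arrows and are not Markov equivalent, then
$$\dim(M_G\cap M_{G'})<N. \tag{1}$$
Otherwise the intersection would have interior points in both manifolds. Each manifold has a polynomial parametrisation and is defined among positive definite matrices by polynomial equations, so the equations of each would hold on all of the other.

### 2·2. *Symmetric matrices of given rank*

Write $u\circ v=uv^{\mathrm T}+vu^{\mathrm T}$, and let $e_1,\dots,e_n$ be the unit vectors. For a subspace $\mathcal V\subseteq\mathbb R^n$ of dimension $r$, let $\mathcal V\circ\mathbb R^n$ be the span of all $v\circ u$ with $v\in\mathcal V$. It has dimension $nr-\binom r2$, which is strictly increasing for $0\le r\le n$. If $X$ has $n-r$ rows and null space $\mathcal V$, then
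$$\mathcal V\circ\mathbb R^n=\{S=S^{\mathrm T}:XSX^{\mathrm T}=0\}. \tag{2}$$

Let $R_{p,q}$ be the set of symmetric matrices with $p$ positive and $q$ negative eigenvalues, and put $r=p+q$. This is a smooth manifold. Its tangent space at $D$ is $\mathcal V\circ\mathbb R^n$, where $\mathcal V$ is the column space of $D$. With $J=\mathrm{diag}(I_p,-I_q)$, the map $V\mapsto VJV^{\mathrm T}$ is a submersion from the $n\times r$ matrices of rank $r$ onto $R_{p,q}$.

### 2·3. *Semialgebraic sets*

All sets in §§ 3 and 4 are semialgebraic, by elimination of quantifiers. We use the following facts (Bochnak et al., 1998; van den Dries, 1998).

A semialgebraic subset of a semialgebraic manifold of dimension $\kappa$ either has interior points or has dimension less than $\kappa$, and in the second case it is a null set. Semialgebraic maps do not increase dimension. A nonempty set has the same dimension as its Zariski closure, and the points that must be added to close it in the usual topology form a set of smaller dimension. Finally, if a semialgebraic relation assigns at least one value to each point of a nonempty open set, then a value can be selected smoothly on some nonempty open subset.

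## 3. Path analysis with hidden variables of two types

The observed vector $Y_O$ and the hidden vectors $Y_L$ and $Y_S$, of lengths $n$, $p$ and $q$, satisfy
$$AY_O=\Lambda Y_L+\varepsilon,\qquad Y_S=\Gamma^{\mathrm T}Y_O+\eta. \tag{3}$$
Here $Y_L$, $\varepsilon$ and $\eta$ are independent centred Gaussian vectors with covariance matrices $I$, $\Delta$ and $I$. The matrices $\Lambda$ and $\Gamma$ are unrestricted, and $r=p+q\le n$. We marginalise over $Y_L$, condition on a value of $Y_S$, and call the result model $(G,p,q)$.

Put $V_1=A^{-1}\Lambda$ and $\Sigma_1=\Sigma_0+V_1V_1^{\mathrm T}$. The observed covariance matrix is $\Sigma=\Sigma_1-V_2V_2^{\mathrm T}$, where
$$V_2=\Sigma_1\Gamma(I+\Gamma^{\mathrm T}\Sigma_1\Gamma)^{-1/2},\qquad \Gamma=\Sigma_1^{-1}V_2(I-V_2^{\mathrm T}\Sigma_1^{-1}V_2)^{-1/2}.$$
With $V=(V_1,V_2)$, we therefore have
$$\Sigma=\Sigma_0+D,\qquad D=VJV^{\mathrm T}. \tag{4}$$
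The pair $(\Sigma_0,V)$ is a smooth reparametrisation, restricted only by positive definiteness of $\Sigma$. By § 2·2, whatever holds outside a null subset of $M_G\times R_{p,q}$ holds for almost all $(A,\Delta,\Lambda,\Gamma)$.

As in factor analysis, $V$ enters only through $D$. The objects to be identified are thus $\Sigma_0$ and $D$, and the number of parameters is
$$\kappa(G,r)=n+|E|+nr-\tbinom r2. \tag{5}$$

Let $M$ be a smooth manifold of symmetric matrices, with tangent space $T$ at $\Sigma_0$. Let $D$ have column space $\mathcal V$, and put
$$\mathcal T=T+\mathcal V\circ\mathbb R^n,\qquad \mathcal W=\{w:w\circ u\in\mathcal T\text{ for all }u\in\mathbb R^n\}.$$
Clearly $\mathcal V\subseteq\mathcal W$.

**Definition.** *The pair $(\Sigma_0,D)$ is regular if $T\cap(\mathcal V\circ\mathbb R^n)=\{0\}$. It is separated if it is regular and $\mathcal W=\mathcal V$. A graph $G$ admits $r$, or separates $r$, if for $M=M_G$ some pair with $D$ of rank $r$ is regular, or separated. The threshold $r^*(G)$ is the largest $r$ that $G$ admits.*

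Regularity means that the map $(\Sigma_0,D)\mapsto\Sigma_0+D$ has an injective derivative, whose image is $\mathcal T$. Neither property depends on the signs of the eigenvalues of $D$. A graph admits every $r\le r^*(G)$, and $0\le r^*(G)<n$.

**Lemma 1.** (i) *If $G$ admits $r$, or separates $r$, then almost every pair in $M_G\times R_{p,q}$ with $p+q=r$ is regular, or separated.*

(ii) *If $G$ admits $r+1$, then it separates $r$.*

*Proof.* (i) Let $V$ have rank $r$. For $\tau\in\mathbb R^N$ and an $n\times r$ matrix $U$, let $F(\tau,U)$ be the derivative of $\Sigma_0$ in the direction $\tau$, plus $VU^{\mathrm T}+UV^{\mathrm T}$. The image of $F$ is $\mathcal T$. Its kernel has dimension at least $\binom r2$, with equality exactly at regular pairs.

Now consider the linear equations
$$w\circ e_i=F(\tau_i,U_i)\qquad(i=1,\dots,n)$$
in the unknowns $w,\tau_i,U_i$. Their solution space has dimension $\dim\mathcal W+n\dim\ker F$. This is at least $r+n\binom r2$, with equality exactly at separated pairs. Both linear systems have coefficients polynomial in $(A,\Delta,V)$. If the least possible nullity is attained once, it is attained outside a proper algebraic set.

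(ii) Take a regular pair whose column space is $\mathcal V+\mathbb Rv$, where $\dim\mathcal V=r$ and $v\notin\mathcal V$. With the same $\Sigma_0$, a pair with column space $\mathcal V$ is regular. Let $w$ belong to its space $\mathcal W$, and write $w\circ v=t+s$ with $t\in T$ and $s\in\mathcal V\circ\mathbb R^n$. Then $t\in(\mathcal V+\mathbb Rv)\circ\mathbb R^n$, so $t=0$. By (2), $(Xw)\circ(Xv)=0$. Since $Xv\ne0$, we get $w\in\mathcal V$. □

The threshold is easy to compute. Write $K=\Sigma_0^{-1}=\sum_i a_ia_i^{\mathrm T}$, where $a_i^{\mathrm T}$ is row $i$ of $\Delta^{-1/2}A$. Differentiation with respect to the free entries of the $a_i$ shows that the $N$ matrices $a_i\circ e_j$, for $j\in\mathrm{par}(i)\cup\{i\}$, form a basis of $KTK$. Also $K(\mathcal V\circ\mathbb R^n)K=(K\mathcal V)\circ\mathbb R^n$. Hence $G$ admits $n-m$ if and only if the matrices
$$(Xa_i)\circ(Xe_j),\qquad j\in\mathrm{par}(i)\cup\{i\}, \tag{6}$$
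are linearly independent for some $(A,\Delta)$ and some $m\times n$ matrix $X$ of rank $m$. Evaluation at a random point decides this with probability one.

## 4. Identification when the graph is unknown

The next lemma uses no property of graphs. Primes indicate the objects attached to a second decomposition.

**Lemma 2.** *Let $M$ and $M'$ be smooth semialgebraic manifolds of symmetric matrices. Let $R=R_{p,q}$ and $R'=R_{p',q'}$, with $r=p+q<n$ and $r'=p'+q'$. Suppose that*
$$\dim(M'\times R')\le\dim(M\times R)=\kappa.$$
*Outside a semialgebraic set of dimension less than $\kappa$, every separated pair $(\Sigma_0,D)\in M\times R$ has the following property. Whenever $\Sigma_0+D=\Sigma_0'+D'$ with $(\Sigma_0',D')\in M'\times R'$,*

(i) *$\dim(M'\times R')=\kappa$, $\mathcal T'=\mathcal T$ and $\mathcal V'\subseteq\mathcal V$;*

(ii) *if $r'=r$, then $\Sigma_0'=\Sigma_0$ and $D'=D$.*

*Proof.* Suppose not. By § 2·3 there is a nonempty open set of separated pairs, and on it a smooth map
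$$g:(\Sigma_0,D)\mapsto(\Sigma_0',D'),$$
such that $\Sigma_0+D=\Sigma_0'+D'$ and (i) or (ii) fails at every point. We may take the open set to be a product $U_1\times U_2$ with $U_2$ connected.

Let $\phi$ and $\phi'$ be the two addition maps, so that $\phi$ is the composition of $g$ and $\phi'$. The derivative of $\phi$ has rank $\kappa$. It follows that $M'\times R'$ has dimension $\kappa$, that the derivative of $g$ is invertible, and that the derivative of $\phi'$ is injective with the same image as that of $\phi$. Thus $(\Sigma_0',D')$ is regular and $\mathcal T'=\mathcal T$. Since $\mathcal V'\circ\mathbb R^n\subseteq\mathcal T$, separation gives $\mathcal V'\subseteq\mathcal W=\mathcal V$. So (i) holds at every point, and (ii) must fail. In particular $r'=r$, and $\mathcal V'=\mathcal V$ throughout.

Fix $\Sigma_0\in U_1$ and move $D$ in any tangent direction $\dot D$. Then
$$\dot\Sigma_0'=\dot D-\dot D'.$$
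The left side lies in $T'$ and the right side in $\mathcal V'\circ\mathbb R^n$. By regularity of $(\Sigma_0',D')$, both vanish. Therefore $\Sigma_0'$ does not depend on $D\in U_2$, and neither does
$$C=\Sigma_0'-\Sigma_0=D-D'.$$
The columns of $C$ lie in the column space of every $D\in U_2$. These spaces fill an open set of $r$-dimensional subspaces, and $r<n$, so their intersection is $\{0\}$. Hence $C=0$ and (ii) holds, a contradiction. □

**Theorem 1.** *Let $G$ be any parent graph and let $r=p+q\le n$. For almost all parameter values of model $(G,p,q)$, the covariance matrix $\Sigma$ has the following properties.*

(i) *If $r>r^*(G)$, a continuum of values of $(A,\Delta)$ is compatible with $\Sigma$ within model $(G,p,q)$.*

(ii) *If $r\le r^*(G)$, only finitely many values are compatible within that model.*

(iii) *Suppose that $r<r^*(G)$ or, more generally, that $G$ separates $r$. Let $\Sigma$ also be generated by a model $(G',p',q')$, with $r'=p'+q'\le n$, such that*
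$$\kappa(G',r')<\kappa(G,r),\qquad\text{or}\qquad \kappa(G',r')=\kappa(G,r)\ \text{ and }\ |E'|\le|E|.$$
*Then $p'=p$, $q'=q$, $\Sigma_0'=\Sigma_0$, $D'=D$, and $G'$ is Markov equivalent to $G$. The requirement $|E'|\le|E|$ can be omitted if $G'$ separates $r'$.*

*Proof.* Write $\kappa=\kappa(G,r)$, and let $\phi$ be the addition map on $M_G\times R_{p,q}$.

(i) The derivative of $\phi$ is nowhere injective, and it has locally constant rank outside a null set. By the rank theorem, through almost every pair there passes a nonconstant curve on which $\Sigma$ is constant. Since $D=\Sigma-\Sigma_0$, the matrix $\Sigma_0$ varies along this curve.

(ii) Now $\phi$ is an immersion almost everywhere, so the inverse image of a set of dimension less than $\kappa$ also has dimension less than $\kappa$. We may therefore discard the values of $\Sigma$ that arise from a nonregular pair, or from a $D$ of rank less than $r$. Each remaining fibre is discrete and semialgebraic, hence finite.

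(iii) By Lemma 1, almost all pairs are separated. There are finitely many triples $(G',p',q')$ with $\kappa(G',r')\le\kappa$. Discard the pairs that are not separated and, for each such triple,

(a) the exceptional set of Lemma 2;

(b) the pairs with $\Sigma_0\in M_{G'}$, if $|E'|=|E|$ and $G'$ is not Markov equivalent to $G$;

(c) the pairs whose sum is also the sum of a nonseparated pair in $M_{G'}\times R_{p',q'}$, if $G'$ separates $r'$.

The discarded set has dimension less than $\kappa$. For (b) this follows from (1). For (c) it follows from Lemma 1 and the remark on inverse images in part (ii).

Take a remaining pair and a second representation as in the statement. If $D'$ had rank less than $r'$, it would give a representation with fewer than $\kappa$ parameters, contrary to Lemma 2(i). So $D'\in R_{p',q'}$, and Lemma 2(i) gives $\kappa(G',r')=\kappa$ and $r'\le r$. If $|E'|\le|E|$, then (5) gives $r'\ge r$. If instead $G'$ separates $r'$, then (c) and $\mathcal T'=\mathcal T$ give $\mathcal V'=\mathcal W'=\mathcal W=\mathcal V$.

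In both cases $r'=r$, and so $|E'|=|E|$. Lemma 2(ii) yields $\Sigma_0'=\Sigma_0$ and $D'=D$, whence $(p',q')=(p,q)$. By (b), the graphs are Markov equivalent. □

Once $\Sigma_0$ is known, regression gives $(A,\Delta)$ for each graph in the equivalence class.

**Corollary 1.** *Consider all models $(G,p,q)$ on $n$ nodes with $p+q<r^*(G)$. After a null set is removed from each parameter space, $\Sigma$ determines $p$, $q$, $\Sigma_0$ and the Markov equivalence class of $G$. Two of these models generate the same set of covariance matrices if and only if they have the same $p$ and $q$ and Markov equivalent graphs.*

*Proof.* Given two models, apply Theorem 1(iii) to one with the larger number of parameters. This proves the first assertion and necessity in the second. Sufficiency follows from (4). □

Two examples show that (iii) can fail at $r=r^*(G)$. In both, regularity at $A=I$ follows from the odd-cycle argument in Theorem 3 below. In both, $r^*=1$, because $\kappa(G,2)$ exceeds the number of variances and covariances.

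*Example 1.* Let $n=5$. Let the only arrows of $G$ point from nodes 2, 3, 4 to node 5, and those of $G'$ from nodes 1, 3, 4 to node 5. With one confounder, each model has 13 parameters and requires the first four variables to follow a single-factor model. Let $\mathbf 1$ be the vector of ones. Near $\Sigma=I+\mathbf 1\mathbf 1^{\mathrm T}$, that requirement alone defines a manifold of dimension 13. Both models are regular there, so both cover a neighbourhood in this manifold. The graph is not identified, although the model is testable.

*Example 2.* Let $n=4$, let $G$ be $2\to4\leftarrow3$ and let $G'$ be $2\to3\leftarrow4$, with node 1 isolated. Let $\Sigma$ have unit diagonal and
$$\sigma_{12}=\sigma_{13}=\sigma_{14}=\sigma_{23}=\epsilon,\qquad\sigma_{24}=-\epsilon,\qquad\sigma_{34}=0,$$
with $\epsilon>0$ small. For $v=\epsilon^{1/2}(1,1,1,1)^{\mathrm T}$ and $w=\epsilon^{1/2}(-1,1,1,1)^{\mathrm T}$, we have $\Sigma-vv^{\mathrm T}\in M_G$ and $\Sigma+ww^{\mathrm T}\in M_{G'}$. Each of these manifolds is defined by four zero covariances, forming a triangle with one pendant edge, so both solutions persist near $\Sigma$. On an open set, confounding and selection explain the data with equally many parameters and arrows.

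## 5. Reading the threshold from the graph

Order the nodes in any way. Let $d$ be the largest number of earlier neighbours of a node, and let $b_i$ be one plus the number of later neighbours of $i$. Then $\sum_i b_i=N$. Arrange these numbers as $b_{(1)}\ge\dots\ge b_{(n)}$, and let $\mu$ be the least integer such that
$$\sum_{l=1}^h b_{(l)}\le\sum_{l=1}^h(\mu-l+1)_+\qquad(h=1,\dots,n), \tag{7}$$
where $x_+=\max(x,0)$. The main case is an order in which parents precede their children. Then $d$ is the largest number of parents, and $b_i=1+|\mathrm{chl}(i)|$.

**Theorem 2.** *For every parent graph and every order, $r^*(G)\ge n-\mu-2d$. If the later neighbours of each node are either all children or all parents of that node, then also $r^*(G)\le n-\mu$. In particular, if every node has at most $d$ parents and $\mu$ is computed from $b_i=1+|\mathrm{chl}(i)|$, then*
$$n-\mu-2d\le r^*(G)\le n-\mu.$$

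The proof uses a variety of orthogonal representations, in the sense of Lovász et al. (1989). Conditions for such varieties to have the expected dimension were given by Conca & Welker (2019) and Kapon (2019). Nodes of large degree make the dimension larger than expected, and we need a bound on the excess. Let $Z_k$ be the set of $(y_1,\dots,y_n)\in(\mathbb C^k)^n$ such that $y_i^{\mathrm T}y_j=0$ whenever $i$ and $j$ are equal or adjacent.

**Lemma 3.** *For $k\ge0$, the codimension of $Z_k$ is at least $N-\sum_i(b_i+2d-k)_+$.*

*Proof.* The case $k=0$ is trivial. Let $\mathrm{pre}(i)$ be the set of earlier neighbours of $i$. Given $y\in Z_k$, let $P_i$ be the span of $\{y_j:j\in\mathrm{pre}(i)\}$. Let $B(y)$ consist of the nodes $i$ for which one of the following holds:

(a) for some later neighbour $l$ of $i$, the vector $y_i$ lies in the span of those $y_j$ with $j\in\mathrm{pre}(l)$ and $j$ earlier than $i$;

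(b) $z^{\mathrm T}z=0$ for every $z\in P_i^\perp$.

Fix a set $B$. We bound the dimension of the constructible set $\{y\in Z_k:B(y)=B\}$ by choosing the vectors in order.

Suppose that $i\in B$. In case (a), $y_i$ lies in one of finitely many subspaces of dimension less than $d$, each determined by earlier vectors. In case (b), polarisation gives $P_i^\perp\subseteq P_i$, so $y_i\in P_i$. Thus the choices for $y_i$ have dimension at most $d$.

Suppose that $i\notin B$. The vectors $y_j$ with $j\in\mathrm{pre}(i)\setminus B$ are linearly independent, since the last vector in a linear relation would satisfy (a). Because (b) fails, the equation $y_i^{\mathrm T}y_i=0$ is nontrivial on $P_i^\perp$. The choices for $y_i$ therefore have dimension at most $k-1-|\mathrm{pre}(i)\setminus B|$.

The sum of $1+|\mathrm{pre}(i)\setminus B|$ over $i\notin B$ counts the nodes and arrows that avoid $B$. It is at least $N-\sum_{i\in B}(b_i+d)$. Hence the codimension is at least
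$$(k-d)|B|+N-\sum_{i\in B}(b_i+d)\ \ge\ N-\sum_i(b_i+2d-k)_+ .$$
There are finitely many sets $B$, so the lemma follows. □

*Proof of Theorem 2.* Put $m=\mu+2d$. For the lower bound we may assume $m\le n$. We first show that
$$\operatorname{codim}Z_k\ge N-\tbinom{m-k+1}2\qquad(0\le k\le m). \tag{8}$$
If $k<2d$, the right side is not positive, since (7) gives $N\le\binom{\mu+1}2$. Otherwise put $t=k-2d$, and apply (7) with $h$ equal to the number of $b_i$ exceeding $t$. This gives
$$\sum_i(b_i-t)_+\le\sum_{l\ge1}(\mu-t-l+1)_+=\tbinom{m-k+1}2,$$
and Lemma 3 proves (8).

For a complex $m\times n$ matrix $X$ with columns $x_i$, let $\mathcal Q(X)$ be the space of symmetric $m\times m$ matrices $Q$ such that $x_i^{\mathrm T}Qx_j=0$ whenever $i$ and $j$ are equal or adjacent. Consider the variety
$$\mathcal I=\{(Q,X):Q\in\mathcal Q(X)\}.$$
The matrices $Q$ of rank $k$ form a set of dimension $\binom{m+1}2-\binom{m-k+1}2$. Each is congruent to $\mathrm{diag}(I_k,0)$, so its fibre in $\mathcal I$ is isomorphic to $Z_k\times\mathbb C^{(m-k)n}$. By (8),
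$$\dim\mathcal I\le mn+\tbinom{m+1}2-N.$$
Projecting onto $X$ shows that $\dim\mathcal Q(X)\le\binom{m+1}2-N$ for generic $X$. The $N$ matrices $x_i\circ x_j$, with $i$ and $j$ equal or adjacent, are then linearly independent. This is a nonempty Zariski-open condition, so it holds for some real $X$ of rank $m$. These matrices are those in (6) at $A=\Delta=I$. Hence $G$ admits $n-m$.

For the upper bound, suppose that $G$ admits $n-m$, and choose a point at which the matrices (6) are independent. Assign the matrix indexed by $(i,j)$ to the earlier of $i$ and $j$, so that node $l$ receives $b_l$ matrices. If its later neighbours are children, these matrices share the factor $Xe_l$. If they are parents, the matrices share the factor $Xa_l$.

The matrices assigned to any $h$ nodes therefore lie in $\mathcal U\circ\mathbb R^m$ for a subspace $\mathcal U$ of dimension at most $h$. The dimension of $\mathcal U\circ\mathbb R^m$ is at most $\sum_{l\le h}(m-l+1)_+$. Thus $m$ satisfies the inequalities (7), and $m\ge\mu$. □

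For $d=0$, Theorem 2 reduces to the result of Shapiro (1985) that the Ledermann bound is exact. At $A=I$, independence of the matrices (6) is dual to a problem of matrix completion and is related to graph rigidity (Brakensiek et al., 2024). Conditions for rigidity based on minimum degrees or degree sums are given by Jordán et al. (2025) and Haslegrave et al. (2026).

An error of order $d$ cannot be avoided with (7). Let $G$ consist of two disjoint complete graphs, each with $d+1$ nodes. Then $T$ is the space of block-diagonal matrices. It contains $(v_1,v_2)\circ(v_1,-v_2)$ for every conformably partitioned vector, so $r^*(G)=0$. However, $n-\mu=(2-\sqrt2)d+O(1)$.

Theorem 2 says little when $d$ is large. The next conditions impose no bound on $d$.

**Theorem 3.** (i) *Let $n\ge2$. If $\bar G$ is connected and the deletion of any one node leaves $G$ G-identifiable, then $G$ separates 1.*

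(ii) *Suppose that the nodes can be split into $s$ nonempty classes such that each class induces a G-identifiable graph, and such that the edges of $\bar G$ between any two classes form a connected graph on their union. Then $r^*(G)\ge s$.*

*Proof.* Take $A=\Delta=I$, so that $T$ consists of the symmetric matrices that vanish on the edges of $\bar G$. On a graph with an odd cycle in each component, the equations $u_j+u_l=0$ along the edges force $u=0$.

(i) Take $\mathcal V=\mathbb R\mathbf 1$. The pair is regular, since $\bar G$ is connected and has an odd cycle. Let $w\in\mathcal W$ and fix $i$. There is a vector $u$ with $w\circ e_i-\mathbf 1\circ u\in T$. The edges of $\bar G$ avoiding $i$ give $u_j=0$ for all $j\ne i$. The other edges then give $w_j=u_i$ for every neighbour $j$ of $i$ in $\bar G$. So $w$ takes equal values at the ends of every walk of length two. Any two nodes of $\bar G$ are joined by a walk of even length, and hence $w\in\mathcal V$.

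(ii) Let the columns of $V$ be the indicators of the classes, and suppose that $VU^{\mathrm T}+UV^{\mathrm T}\in T$. An edge of $\bar G$ between $i$ in class $a$ and $j$ in class $b$ gives $U_{ib}+U_{ja}=0$. For $a=b$, the odd cycles give $U_{ia}=0$ on class $a$. For $a\ne b$, connectedness shows that $U_{ib}$ is constant on class $a$ and that $U_{ja}$ is the opposite constant on class $b$. Thus $U=VC$ with $C$ skew-symmetric, and $VU^{\mathrm T}+UV^{\mathrm T}=0$. □

Under (i), the conclusion of Theorem 1(iii) holds for one hidden variable of either type. Under (ii), it holds whenever $p+q<s$. The case $s=1$ of (ii) is the sufficient condition of Leung et al. (2016). The two arguments are modelled on the use in rigidity theory of node deletion (Tanigawa, 2015) and of partitions (Lew et al., 2023).

## 6. Conditioning on hidden open intervals

Suppose now that a unit is observed when each component of $Y_S$ lies in an interval. The intervals are fixed, nonempty, open and different from $\mathbb R$, but they need not be known. For one such variable, Stanghellini & Wermuth (2005) obtain identification from the skewness of the selected distribution. Below the threshold, second moments suffice.

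**Corollary 2.** *Let $G$ separate $p+q$. For almost all $(A,\Delta,\Lambda,\Gamma)$, the covariance matrix of $Y_O$ in the selected population is $\Sigma_0+D$ with $D\in R_{p,q}$, and the conclusion of Theorem 1(iii) holds for it.*

*Proof.* Put $\Omega=I+\Gamma^{\mathrm T}\Sigma_1\Gamma$ and $\Pi=\Sigma_1\Gamma\Omega^{-1}$. Let $H$ be $\Omega$ minus the covariance matrix of $Y_S$ after selection. Since $Y_O-\Pi Y_S$ is independent of $Y_S$,
$$\Sigma=\Sigma_0+D,\qquad D=V_1V_1^{\mathrm T}-\Pi H\Pi^{\mathrm T}.$$
Restricting a Gaussian distribution to a convex set does not increase its covariance matrix (Brascamp & Lieb, 1976), so $H$ is positive semidefinite. It is analytic on the connected parameter space. At $\Gamma=0$ it is a diagonal matrix $H_0$ with positive diagonal, because truncation to a proper interval strictly reduces a normal variance. Hence $H$ is positive definite almost everywhere. The matrix $(V_1,\Pi)$ has full column rank almost everywhere, and so $D\in R_{p,q}$ almost everywhere.

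At $\Gamma=0$, the map $\Gamma\mapsto\Pi H^{1/2}$ has the invertible derivative $\dot\Gamma\mapsto\Sigma_1\dot\Gamma H_0^{1/2}$. The attainable pairs $(\Sigma_0,D)$ therefore include a nonempty open subset of $M_G\times R_{p,q}$. The set discarded in the proof of Theorem 1(iii) has smaller dimension, as does its Zariski closure. So some polynomial vanishes on the discarded set but not at every attainable pair. As a function of the parameters it is analytic and not identically zero, and its zeros form a null set. □

## 7. Some implications

Theorem 1 leads to a consistent choice among all graphs and all numbers of hidden variables of the two types.

**Corollary 3.** *Let $\nu$ independent observations come from the Gaussian model $(G,p,q)$ of § 3, where $G$ separates $p+q$. Choose $(G',p',q')$, with $p'+q'\le n$, to minimise the deviance plus*
$$\{\kappa(G',p'+q')+|E'|/n^2\}\log\nu.$$
*For almost all parameter values, the probability that $p'=p$, $q'=q$ and $G'$ is Markov equivalent to $G$ tends to one.*

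*Proof.* Deviances are nonnegative, and that of the true model is bounded in probability. Models with a larger penalty are therefore rejected with probability tending to one.

Since $|E'|<n^2$, every other model satisfies the size condition of Theorem 1(iii). Unless it is one of the models in the conclusion, it does not contain $\Sigma$. For almost all parameter values neither does its closure, because closing it adds a set of dimension less than $\kappa(G,p+q)$. The sample covariance matrix converges to $\Sigma$. Hence, for some $c>0$, the deviance of this model exceeds $c\nu$ with probability tending to one. □

Theorem 2 shows where a design is weak. Suppose that a treatment is a parent of all but $s$ of the other variables, and that there are no further arrows. For fixed $s$ and large $n$, counting parameters would allow about $n-2\sqrt n$ hidden variables. But $\mu=n-s$, so $s-2\le r^*\le s$. The threshold is set by the number of variables that the treatment does not affect. By Theorem 1, if $p+q\le s-3$, one need not know which variables these are, nor whether the distortion comes from confounding or from selection.

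The inequalities in (7) with intermediate $h$ also matter. Take 21 treatments, each with its own 99 outcomes, so that $n=2100$. The inequality for $h=n$, which is the parameter count, requires $\mu\ge91$. That for $h=1$ requires $\mu\ge100$. The binding one has $h=21$ and gives $\mu=110$, so $n-r^*$ lies between 110 and 112.

## 8. Discussion

Lemma 2 holds for arbitrary smooth semialgebraic families. It therefore also applies when the undistorted model, or its competitor, is a concentration graph model, a covariance graph model, or a smooth stratum of a path model with further hidden variables.

The results have limits. They concern almost all values of unrestricted $\Lambda$ and $\Gamma$, and a pattern of structural zeros may lie in the exceptional set. When both types of hidden variable are present, $\Sigma_0$, $D$, $p$ and $q$ are recovered, but the split of $D$ into $V_1V_1^{\mathrm T}$ and $V_2V_2^{\mathrm T}$ is not. Corollary 3 does not provide an efficient search.

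We do not know whether the rule for ties is ever needed for parent graphs. By Theorem 1, a tie could only come from a model that is at its own threshold and has fewer hidden variables. It also remains open to find $r^*(G)$ exactly from the graph, and to extend the two-sided bound of Theorem 2 to graphs in which a node has both many parents and many children.
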